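# Order-optimal cutting plane algorithms for a growing sequence of Lipschitz convex auxiliary functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the limit of a nondecreasing sequence of convex auxiliary functions, such as an objective function plus an exterior penalty for constraints that arrive gradually. The functions have Lipschitz constant 1, the domain is the unit ball of $R^n$, and each iteration point is chosen before the current function is known. The error of a step is the excess of the current function at this point over the limiting optimal value. For every fixed $n$ we find three exact worst-case orders. Among the methods that converge for all such sequences, the least number of errors greater than $\varepsilon$ has order $\varepsilon^{-(n+1)/2}$, and the unstabilized cutting plane algorithm attains it. If $\varepsilon$ is prescribed and convergence is not required, the order is $\varepsilon^{-(n+1)/(n+3)}$. The least sum of the first $T$ errors has order $T^{(n-1)/(3n+3)}$. One cutting algorithm with two parameters gives all three orders. The lower estimates hold even for randomized methods that know all the previous functions completely.

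## 1. Introduction

The requirements on a technical system often become known one after another, while the system is already in use. Each new requirement increases the penalty added to the objective function. A decision is needed at every moment, and it is natural to compare its quality with the optimal value of the final problem.

Cutting plane methods (e.g., [1, 2]) suit this situation, because a cut built for one function remains valid for every larger function. Zabotin and Kazaeva [3] used this property for auxiliary functions $F_i=f+P_i$ with increasing exterior penalties $P_i$. They showed that all limit points are optimal even if the penalty is changed after every cut. They gave no efficiency estimate.

For one fixed function, Kelley's method can be exponentially slow in the dimension [4]. In contrast, the centre of gravity method needs $O(n\ln(1/\varepsilon))$ steps [5], and the sum of all errors can be kept at $O(n)$ [6]. One might therefore expect that an algorithm of the type [3] can also be replaced by a much faster one.

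We show that this is impossible when the auxiliary functions are uniformly Lipschitz and are not known in advance. Suppose that a method guarantees the limiting accuracy $\eta\ge0$ for all such sequences on a ball. For fixed $n$ and small $\varepsilon\ge\eta$, the least worst-case number of its errors greater than $\varepsilon$ has the exact order
$$\min\{\varepsilon^{-(n+1)/2},\ \eta^{-(n+1)/(n+3)}\}$$
(Theorems 1, 2 and 4). For $\eta=0$ this order is attained both by Kelley's cuts and by the cuts of [3], and an exponential dependence on $n$ is unavoidable. For $\eta=\varepsilon$ this dependence disappears. If $\varepsilon$ is small and $16\ln(1/\varepsilon)\le n\le1/\varepsilon$, the answer is then $\sqrt n/\varepsilon$ up to absolute constants (Theorems 2 and 5). We also find the exact order of the sum of errors for fixed $n$ (Theorems 3 and 4).

Several related settings have been studied. The scenario approach [7] assumes independent random constraints, while ours are arbitrary. Online convex optimization [8], also with arriving constraints [9], estimates a regret in which negative terms cancel positive ones. Our errors do not cancel. Regret and movement for nested feasible sets are estimated in [10]. We do not know of earlier matching estimates for the quantities considered here.

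Our algorithm combines the level sets of [11] with the centres of [5]. Lemma 1 is a variant of the counting of spherical caps in [12, 13]. Waiting until a method has settled, as in Lemma 3, is a device from inductive inference [14]. The main new construction is Lemma 4. It allows a method to be led through the largest possible number of deep cuts, in order of magnitude, while the optimal value grows very little.

## 2. Problem setting

Let $X$ be the Euclidean unit ball of $R^n$. We consider the problem
$$F^*=\min\{F(x):x\in X\},\qquad F(x)=\sup_{i\ge1}F_i(x), \tag{1}$$
and denote one of its solutions by $x^*$. The sequence $\{F_i\}$ is called *admissible* if the functions $F_i$ are convex in $R^n$ with Lipschitz constant 1, $F_i\le F_{i+1}$, $F$ is finite and $F^*\ge0$. The last condition says that a lower estimate of the optimal value is known.

After normalization, the functions $F_i=f+t_i\,\mathrm{dist}(\cdot,D_i)$ give an example. Here $f$ is convex and Lipschitz, the numbers $t_i\ge0$ increase to a finite limit, and the closed convex sets $D_i$ decrease to a nonempty set. Conversely, any $F_i(x)$ is the minimum over $\gamma$ of the linear objective $\gamma$ plus the exterior penalty $2(F_i(x)-\gamma)_+$, where $a_+=\max\{a,0\}$.

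A *method* chooses $x_i\in X$ using only $F_1,\dots,F_{i-1}$ and possibly random numbers. The sequence $\{F_i\}$ does not depend on these numbers. Put
$$e_i=(F_i(x_i)-F^*)_+,\qquad N(\varepsilon)=\#\{i:e_i>\varepsilon\},\qquad R(T)=\sum_{i=1}^Te_i .$$

A method is *$\eta$-accurate* if $\mathsf P(e_i>\eta')\to0$ for every $\eta'>\eta$ and every admissible sequence. A 0-accurate method is called *convergent*. By Dini's theorem $F_i\to F$ uniformly on $X$. Hence a deterministic method is convergent exactly when all limit points of $\{x_i\}$ always solve (1), which is the type of guarantee obtained in [3].

We set
$$\beta=\frac{n+1}2,\qquad \sigma=\frac{n+1}{n+3}.$$
The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ denote positive constants depending only on $n$. Their values may change from line to line.

## 3. The cutting algorithm and discussion

Fix parameters $\Delta\in[0,1]$ and $\theta\in[0,1]$. Let $\mu$ be the measure on $X$ with density $\exp(-n\|x\|^2/2)$. Put $m_1\equiv0$, $\gamma_1=0$, $\Delta_1=\Delta$, $i=1$.

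1. Construct the set $S_i=\{x\in X:m_i(x)\le\gamma_i+\Delta_i\}$. If $\Delta=0$, choose any $x_i\in S_i$. Otherwise let $x_i$ be the centre of gravity of $S_i$ with respect to $\mu$.

2. Obtain $F_i(x_i)$ and a subgradient $a_i\in\partial F_i(x_i)$. Put
$$\ell_i(x)=F_i(x_i)+\langle a_i,x-x_i\rangle,\qquad m_{i+1}=\max\{m_i,\ell_i\}.$$

3. Find $\gamma_{i+1}=\min\{m_{i+1}(x):x\in X\}$ and put
$$\Delta_{i+1}=\min\{\Delta,\ e^{-\theta}\Delta_i+\gamma_{i+1}-\gamma_i\}. \tag{2}$$
Replace $i$ by $i+1$ and return to step 1.

For $\Delta=0$ this is Kelley's rule with a new function at every step. For $\theta=0$ the tolerance $\Delta_i$ is constant. For $\theta>0$ it decreases while the lower estimate $\gamma_i$ stands still, and recovers when $\gamma_i$ grows.

The proofs of this section use the inequalities $F_i\le F$ but not monotonicity. They therefore apply to minimax problems whose functions arrive in any order. They also remain valid for any convex body $X$ inside the unit ball. If this body is a polytope, step 3 is a linear programming problem.

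Put $g_i=F^*-\gamma_i$. By construction,
$$\gamma_i\le\gamma_{i+1}\le F^*,\qquad \ell_i(x^*)\le F^*,\qquad \ell_i(x_j)\le\gamma_j+\Delta\quad(j>i). \tag{3}$$

**Lemma 1.** *Let $y_1,\dots,y_{K+1}\in X$, and let $h_1,\dots,h_K$ be affine functions with Lipschitz constant 1. If $h_k(y_k)-h_k(y_j)\ge d_k>0$ for all $j>k$, then $\sum_{k=1}^K(d_k/8)^\beta\le1$.*

**Proof.** Let $u_k$ be the normalized gradient of $h_k$. Then $\langle u_k,y_k-y_j\rangle\ge d_k$ for $j>k$, and $d_k\le2$. The cap
$$\{x:\|x-y_k\|\le1,\ \langle u_k,x-y_k\rangle>1-d_k\}$$
does not meet the unit balls centred at $y_j$, $j>k$. So the $K$ caps are disjoint, and they lie in a ball of radius 2.

Write a unit ball as $\{(t,v)\in R\times R^{n-1}:\|v\|^2\le t(2-t)\}$, and let $\lambda=d_k/2$. The map $(t,v)\mapsto(\lambda t,\sqrt\lambda\,v)$ sends this ball into its closed cap of height $d_k$. Hence the cap occupies at least the fraction $\lambda^\beta$ of the ball. Comparison of volumes gives $\sum_k(d_k/2)^\beta\le2^n\le4^\beta$. QED

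Apply the lemma to finitely many points $x_i$ with $e_i>\Delta$, followed by $x^*$. In view of (3) we obtain
$$\sum_i\big((e_i-\Delta)_+/8\big)^\beta\le1. \tag{4}$$

Next, fix $\delta>0$ and consider the indices with $e_i>0$ and $g_i>\delta+\Delta$. For two of them, $i<j$, we have $\ell_i(x_i)>F^*$ and $\ell_i(x_j)<F^*-\delta$. Therefore
$$\#\{i:e_i>0,\ g_i>\delta+\Delta\}\le1+(8/\delta)^\beta. \tag{5}$$
For $\delta\ge2$ there is at most one such index.

The cuts of [3] are built with the help of an interior point of the epigraph. Let $v=(\bar x,\bar\gamma)$, where $\bar x\in X$ and $\bar\gamma\ge F(\bar x)+r$, $r>0$. If $F_i(x_i)>\gamma_i$, the segment joining $(x_i,\gamma_i)$ and $v$ meets the graph of $F_i$. The function $\ell_i$ is then an affine minorant of $F_i$ which is exact at the meeting point. If $F_i(x_i)\le\gamma_i$, no cut is added.

**Theorem 1.** *Let $\Delta=0$. For every admissible sequence and all $\varepsilon\in(0,1]$,*
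$$N(\varepsilon)\le(8/\varepsilon)^\beta .$$
*If the cuts of [3] are used in step 2, then $N(\varepsilon)\le A\varepsilon^{-\beta}$, where $A$ depends only on $n$, $r$ and $\bar\gamma$.*

**Proof.** The first assertion follows from (4).

For the second, write the meeting point as $(1-t)(x_i,\gamma_i)+tv$, $0<t<1$. Since it lies on the graph of $\ell_i$,
$$(1-t)(\ell_i(x_i)-\gamma_i)=t(\bar\gamma-\ell_i(\bar x))\ge tr .$$
The function $F_i-\ell_i$ has Lipschitz constant 2 and vanishes within distance $2t$ of $x_i$. So $F_i(x_i)-\ell_i(x_i)\le4t$. With $\kappa=r/(r+4)$ these inequalities give
$$\ell_i(x_i)-\gamma_i\ge\kappa\,(F_i(x_i)-\gamma_i).$$

Divide the indices with $e_i>\varepsilon$ into groups by the condition
$$b\le g_i+\varepsilon<(1+\kappa/2)b,\qquad b=\varepsilon(1+\kappa/2)^k,\quad k=0,1,\dots$$
For $i<j$ in one group we have $\ell_i(x_i)\ge\gamma_i+\kappa b$ and $\ell_i(x_j)\le\gamma_j\le\gamma_i+\kappa b/2$. By Lemma 1 the group has at most $1+(16/(\kappa b))^\beta$ elements. Only $b\le\bar\gamma+1$ can occur, and summation over $k$ completes the proof. QED

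To study the case $\Delta>0$ we need two known facts. Let $S\subset X$ be a convex body with $\mu$-centre of gravity $z$, and let $\ell$ be affine with Lipschitz constant 1. Then for $t>0$
$$\mu\{x\in S:\ell(x)\le\ell(z)-t\}\le\min\{1-1/e,\ e^{-nt^2/2}\}\,\mu(S). \tag{6}$$
The first estimate is Grünbaum's inequality for log-concave measures [15]. For the second, the Brascamp–Lieb inequality [16] bounds the variance of $\ell$ by $1/n$ under every probability density on $S$ proportional to $\exp(-n\|x\|^2/2+s\ell(x))$. The logarithmic moment generating function of $\ell$ thus has second derivative at most $1/n$, and Chernoff's inequality applies.

Put $t_i=\min\{2,\ F_i(x_i)-\gamma_i-\Delta_i\}$. We call step $i$ *cutting* if $t_i>0$. Let $\omega_i=\max\{2/5,\ nt_i^2/2\}$ for cutting steps and $\omega_i=0$ for the others.

**Lemma 2.** *If $\Delta>0$, then for all $\delta>0$ and $T\ge1$*
$$\sum_{i\le T,\ g_i\le\delta}\omega_i\le\frac{9n\delta}{\Delta}+11n\theta T+2n\ln\frac2\Delta .$$

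**Proof.** For $x,z\in X$ and $0<\lambda\le1$ we have $\|(1-\lambda)z+\lambda x\|^2\le\|x\|^2+1-\lambda$. So a homothety with centre $z$ and ratio $\lambda$ multiplies the measure of a subset of $X$ by at least $\lambda^ne^{-n(1-\lambda)/2}\ge\lambda^{2n}$. Let $m$ be a convex function with minimum $\gamma$ on $X$. Taking a minimum point as $z$, we get
$$\mu\{m\le\gamma+b\}\le(b/a)^{2n}\mu\{m\le\gamma+a\},\qquad0<a\le b. \tag{7}$$

Put $V_i=\mu(S_i)$, $\rho_i=(\gamma_{i+1}-\gamma_i)/\Delta_i$ and $r_i=\ln(1+\rho_i)$. We prove that
$$\ln(V_{i+1}/V_i)\le9nr_i-\omega_i. \tag{8}$$
By (2), $\Delta_{i+1}\le(1+\rho_i)\Delta_i$. Hence $S_{i+1}\subset\{m_i\le\gamma_i+(1+2\rho_i)\Delta_i\}$, and (7) gives $\ln(V_{i+1}/V_i)\le4nr_i$. This proves (8) if $\omega_i=0$. It also proves (8) if $\rho_i>1/2$, because then $5nr_i\ge2n\ge\omega_i$.

Let the step be cutting and $\rho_i\le1/2$. The set
$$S'=\{x\in X:m_{i+1}(x)\le\gamma_i+\Delta_i\}=\{x\in X:m_{i+1}(x)\le\gamma_{i+1}+(1-\rho_i)\Delta_i\}$$
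lies in $S_i\cap\{\ell_i\le\ell_i(x_i)-t_i\}$. By (6), $\mu(S')\le e^{-\omega_i}V_i$. By (7),
$$V_{i+1}\le\Big(\frac{1+\rho_i}{1-\rho_i}\Big)^{2n}\mu(S')\le(1+\rho_i)^{6n}\mu(S').$$
So (8) holds in all cases.

The indices with $g_i\le\delta$, if there are any, are those with $i\ge i_0$ for some $i_0$. We may assume $i_0\le T$. From (2) we have $\Delta_i\ge e^{-\theta(i-1)}\Delta$. Since $m_{T+1}\le\gamma_{T+1}+2$ on $X$, (7) yields
$$\ln(V_{i_0}/V_{T+1})\le2n\ln(2/\Delta_{T+1})\le2n\ln(2/\Delta)+2n\theta T .$$

It also follows from (2) that
$$e^{-\theta}(1+\rho_i)\Delta_i\le e^{-\theta}\Delta_i+\gamma_{i+1}-\gamma_i\le\Delta_{i+1}\Big(1+\frac{\gamma_{i+1}-\gamma_i}\Delta\Big).$$
Taking logarithms and adding, we find
$$\sum_{i=i_0}^Tr_i\le\theta(T-i_0+1)+\ln\frac{\Delta}{\Delta_{i_0}}+\frac\delta\Delta\le\theta T+\frac\delta\Delta .$$
It remains to add the inequalities (8) for $i_0\le i\le T$. QED

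**Theorem 2.** *Let $0<\Delta\le1$ and $\theta=0$. For every admissible sequence,*
$$N(\Delta)\le C\min\Big\{n\Delta^{-\sigma},\ \frac{\sqrt n}\Delta+n\ln\frac2\Delta\Big\}. \tag{9}$$
*In particular, the algorithm is $\Delta$-accurate. Moreover, $N(\varepsilon)\le C_n\min\{\varepsilon^{-\beta},\Delta^{-\sigma}\}$ for all $\varepsilon\ge\Delta$ simultaneously.*

**Proof.** Consider the steps with $e_i>\Delta$. They are cutting and have $t_i\ge\min\{2,g_i\}$.

Take $\delta=8\Delta^{2/(n+3)}$. By (5), at most $1+\Delta^{-\sigma}$ of these steps have $g_i>\delta+\Delta$. By Lemma 2 the number of the others is at most
$$\tfrac52\big(9n(8\Delta^{-\sigma}+1)+2n\ln(2/\Delta)\big).$$
Since $\sigma\ge1/2$, the first estimate in (9) follows.

For the second, put $\delta_j=2^j/\sqrt n$ and $Q=9\sqrt n/\Delta+2n\ln(2/\Delta)$. At most $5Q/2$ of the steps have $g_i\le\delta_0$, and at most one has $g_i>3$. If $j\ge1$ and $\delta_{j-1}<g_i\le\min\{\delta_j,3\}$, then $t_i\ge\delta_j/4$ and $\omega_i\ge4^j/32$. By Lemma 2 there are at most $32\cdot2^{-j}Q$ such steps. Summation over $j$ proves (9).

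Finally, $N(\varepsilon)\le N(\Delta)$ for $\varepsilon\ge\Delta$. If $\varepsilon\ge2\Delta$, then (4) also gives $N(\varepsilon)\le(16/\varepsilon)^\beta$. If $\varepsilon<2\Delta$, then $\Delta^{-\sigma}\le(2/\varepsilon)^\beta$. QED

**Theorem 3.** *Let $T\ge1$, $K=T^{1/3}$, $\Delta=K^{-1-1/\beta}$ and $\theta=K^{-2}$. For every admissible sequence,*
$$R(T)\le Cn\,T^{(n-1)/(3n+3)} .$$

**Proof.** If step $i$ is not cutting, then $e_i\le(\Delta_i-g_i)_+$, which vanishes unless $g_i\le\Delta$. Adding the inequalities $\Delta_{i+1}\le e^{-\theta}\Delta_i+\gamma_{i+1}-\gamma_i$ over $i\le T$ with $g_i\le\Delta$ gives
$$(1-e^{-\theta})\sum_{i\le T,\ g_i\le\Delta}\Delta_i\le2\Delta .$$
So the steps that are not cutting contribute at most $4\Delta/\theta=4K^{1-1/\beta}$ to $R(T)$.

Let $J$ be the number of cutting steps $i\le T$ with $e_i>0$. Use (5) with $\delta=8K^{-1/\beta}$, and Lemma 2 with $\delta+\Delta$ in place of $\delta$. Since $\theta T=K$ and $\Delta\ge K^{-2}$,
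$$J\le1+K+\tfrac52\big(9n(8K+1)+11nK+2n\ln(2K^2)\big)\le CnK .$$
By (4) and Hölder's inequality, these steps contribute at most $J\Delta+8J^{1-1/\beta}\le CnK^{1-1/\beta}$. It remains to note that $1-1/\beta=(n-1)/(n+1)$. QED

The number $T$ need not be known. For $n\ge2$ one restarts the algorithm on blocks of lengths $1,2,4,\dots$ and adds the estimates. For $n=1$ the choice $\Delta=0$ gives $R(T)\le8$ by (4).

## 4. The lower estimates and discussion

We now show that none of these orders can be improved. Let $K\ge2$ and $w>0$. Points $z_1,\dots,z_K\in X$ and affine functions $s_1,\dots,s_K$ with Lipschitz constant 1 form a *$(K,w,\Lambda)$-chain* if
$$s_j(z_j)=0,\qquad s_j(z_k)\ge w\quad(j<k), \tag{10}$$
and for all increasing sequences of indices $k_1<\dots<k_p$
$$\sum_{r=1}^{p-1}s_{k_r}(z_{k_{r+1}})\le\Lambda. \tag{11}$$
Condition (10) allows the points to be cut off one by one. Condition (11) bounds the growth of the optimal value needed to attract a method to each of them in turn.

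**Lemma 3.** *Let a $(K,w,\Lambda)$-chain exist, and put $\zeta=w^2/(16\Lambda)$.*

*(a) For every $\eta$-accurate method with $\eta<\zeta$ there is an admissible sequence such that $\mathsf E\,\#\{i:e_i\ge w/2\}\ge(K-1)/2$.*

*(b) For every method, every integer $\tau\ge1$ and every $T\ge K\tau$ there is an admissible sequence such that $\mathsf ER(T)\ge\min\{\tau\zeta/2,\ (K-1)w/4\}$.*

**Proof.** Let $b_k$ be the largest sum (11) over the sequences ending at $k$, with $b_1=0$. Then $0\le b_k\le\Lambda$ and $b_j+s_j(z_k)\le b_k$ for $j\le k$. Put $\alpha=w/(4\Lambda)\le1/4$ and
$$G_k(x)=\max\Big\{0,\ \max_{j\le k}\alpha\,(b_j+s_j(x)),\ \max_{j<k}\,(w-s_j(x))\Big\}.$$
These functions are convex and nonnegative, have Lipschitz constant 1, and do not decrease with $k$. By (10),
$$\min_XG_k\le G_k(z_k)=\alpha b_k\le w/4 .$$
If $G_k(x)\le\min_XG_k+\zeta$, then $\alpha s_k(x)\le\zeta$, that is, $s_k(x)\le w/4$. Consequently, for $k<K$,
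$$G_k(x)\le\min_XG_k+\zeta\quad\Longrightarrow\quad G_{k+1}(x)\ge\frac{3w}4\ge\min_XG_K+\frac w2. \tag{12}$$

Put $i_1=1$ and $F_1=G_1$. Suppose that $F_1,\dots,F_{i_k}$ have been chosen, $F_{i_k}=G_k$ and $k<K$. Consider the trial sequence that continues with $G_k$ forever. Let $i_{k+1}$ be the first $i>i_k$ for which $\mathsf P(e_i>\zeta)\le1/2$ on this trial sequence. Put $F_i=G_k$ for $i_k<i<i_{k+1}$, and $F_{i_{k+1}}=G_{k+1}$. After $i_K$ keep the function $G_K$.

The distribution of $x_{i_{k+1}}$ depends only on the earlier functions, so it is the same on the trial sequence and on the final one. By (12), on the final sequence $\mathsf P(e_{i_{k+1}}\ge w/2)\ge1/2$ for each $k<K$. In case (a) all the indices $i_k$ exist, and the assertion follows.

In case (b), suppose first that all the indices exist and $i_{k+1}\le i_k+\tau$. Then $i_K\le T$ and $\mathsf ER(T)\ge(K-1)w/4$. Otherwise take the first $k$ for which this fails. On its trial sequence each of the steps $i_k+1,\dots,i_k+\tau\le T$ has $\mathsf Ee_i\ge\zeta/2$. QED

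By Lemma 1, a chain has $K=O(w^{-\beta})$ points. The sum (11) over all indices shows that $\Lambda\ge(K-1)w$. The next lemma attains both limits at once, in order of magnitude.

**Lemma 4.** *Let $c_0=10^{-6}$. For every $n\ge1$ there is a number $A_n$ such that for every $M=2^L$, $L\ge1$, there is a chain with*
$$K=M^{n+1}/2,\qquad w=c_0M^{-2},\qquad\Lambda=A_nKw .$$

**Proof.** We may pass to a subsequence of a chain and multiply all $s_j$ by a number from $(0,1]$. So it suffices to obtain $K\ge M^{n+1}/2$, $w\ge c_0M^{-2}$ and $\Lambda/w\le C_nM^{n+1}$.

*The case $n=1$.* Take $K=M^2/2$, $z_k=k/K$ and $s_j(x)=x-z_j$. Then $w=1/K$ and $\Lambda=1$.

*The case $n\ge3$.* Put $d=n-1$. By comparison of volumes, the unit ball of $R^d$ contains a set $\Pi$ of $M^d$ points with mutual distances at least $1/M$. There is a Peano curve $\varphi:[0,1]\to R^d$ which covers this ball and satisfies $\|\varphi(a)-\varphi(a')\|^d\le H|a-a'|$, where $H$ depends only on $d$ [17]. For $p\in\Pi$ choose $a(p)$ with $\varphi(a(p))=p$. Since $d\ge2$,
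$$\|p-p'\|^2\le M^{d-2}\|p-p'\|^d\le HM^{d-2}|a(p)-a(p')|,\qquad p,p'\in\Pi. \tag{13}$$

Order the $M^{n+1}$ pairs $(\nu,p)$, where $\nu=0,\dots,M^2-1$ and $p\in\Pi$, first by $\nu$ and then by $a(p)$. Put
$$z_{\nu,p}=\big(p,\ \|p\|^2+\nu M^{-2}\big),\qquad s_{\nu,p}(y,h)=h-\nu M^{-2}-2\langle p,y\rangle+\|p\|^2 .$$
Then
$$s_{\nu,p}(z_{\nu',p'})=\|p-p'\|^2+(\nu'-\nu)M^{-2},$$
so (10) holds with $w=M^{-2}$.

In a sum (11) the terms $(\nu'-\nu)M^{-2}$ add up to at most 1. By (13), the squared distances add up to at most $HM^{d-2}$ for each fixed $\nu$, and each change of $\nu$ adds at most 4. Hence $\Lambda=(H+5)M^d$ suffices. The points and the gradients have norms less than 3. Replacing $z$ by $z/3$ and $s(x)$ by $s(3x)/9$ gives the required chain.

*The case $n=2$.* Here (13) is not available, and passing through the parabolas one after another loses a factor $M$ in $\Lambda$. Instead we raise one parabola by small local portions, grouped at all scales.

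Let $B$ be the quadratic B-spline. It equals $y^2/2$ on $[0,1]$, $3/4-(y-3/2)^2$ on $[1,2]$, $(3-y)^2/2$ on $[2,3]$, and zero elsewhere. We have $0\le B\le B(3/2)=3/4$, the derivative $B'$ has Lipschitz constant 2, and
$$B(y)=\tfrac14B(2y)+\tfrac34B(2y-1)+\tfrac34B(2y-2)+\tfrac14B(2y-3). \tag{14}$$

We build a forest whose nodes of level $\nu$ are functions $aB(2^{-\nu}y-b)$ with an integer $b$ and an *amplitude* $a\in(0,3^\nu]$. The roots have level $L$. They are obtained by dividing $M^2B(y/M)$ into $\lceil(4/3)^L\rceil$ equal parts. To obtain the children of a node of level $\nu\ge1$, expand it by (14). Then divide each of the four terms into the least number of equal parts with amplitude at most $3^{\nu-1}$. Thus a node is the sum of its children, and its support contains theirs.

The total amplitude doubles on passing to the children, so on level $\nu$ it equals $M^32^{-\nu}$. The numbers $q_\nu$ of nodes of level $\nu$ satisfy $q_L\le2M^36^{-L}$ and $q_\nu\le M^36^{-\nu}+4q_{\nu+1}$. By induction,
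$$q_\nu\le3M^36^{-\nu}. \tag{15}$$
The leaves, which have level 0, have amplitudes at most 1 with sum $M^3$. Call a leaf *heavy* if its amplitude is at least $1/6$. By (15) the other leaves have total amplitude at most $M^3/2$. So there are at least $M^3/2$ heavy leaves.

Order the leaves by a depth-first traversal. Let $p_k$ be the centre of the support of the $k$th heavy leaf, and let $U_k$ be the sum of all leaves preceding it. The function $U_k$ is a sum of some roots and, for each $\nu<L$, of some children of one node of level $\nu+1$. These children have total amplitude at most $2\cdot3^{\nu+1}$. Hence the Lipschitz constant of $U_k'$ does not exceed
$$2+\sum_{\nu\ge0}2\cdot4^{-\nu}\cdot2\cdot3^{\nu+1}=50 .$$

Put $u_k(y)=26y^2+U_k(y)$ and
$$z_k=(p_k,u_k(p_k)),\qquad s_k(y,h)=h-u_k(p_k)-u_k'(p_k)(y-p_k).$$
Then $s_k(z_k)=0$, and for $j<k$
$$s_j(z_k)=(U_k-U_j)(p_k)+E_{jk},\qquad(p_k-p_j)^2\le E_{jk}\le51(p_k-p_j)^2. \tag{16}$$
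The difference $p_k-p_j$ is an integer. If it is not zero, then $s_j(z_k)\ge1$. If it is zero, the $j$th heavy leaf contributes at least $1/8$ to $(U_k-U_j)(p_k)$. So (10) holds with $w=1/8$.

Consider a sum (11). Each leaf enters at most one of the differences $U_{k_{r+1}}-U_{k_r}$, so the first terms in (16) add up to at most $M^3$. For two consecutive leaves of the sum, let $\nu$ be the highest level on which their ancestors differ, a leaf being its own ancestor on level 0. Both leaves are supported in one node of level $\nu+1$, or in $[0,3M]$ if $\nu=L$. Their centres therefore differ by at most $6\cdot2^\nu$. The traversal never returns to a subtree it has left, so at most $q_\nu$ pairs correspond to a given $\nu$. By (15),
$$\sum_r(p_{k_{r+1}}-p_{k_r})^2\le\sum_{\nu=0}^L36\cdot4^\nu q_\nu\le324M^3 .$$
Thus $\Lambda/w\le CM^3$.

Finally, $0\le p_k\le3M$ and $0\le u_k(p_k)\le235M^2$. Since $U_k'(0)=0$, also $|u_k'(p_k)|\le306M$. Substitute $y=240M\xi_1$, $h=240M^2\xi_2$ and divide all $s_k$ by $10^5M^2$. In the variables $\xi$ the points lie in $X$, the functions have Lipschitz constant 1, and $w\ge c_0M^{-2}$. QED

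**Theorem 4.** *For every $n$ there are $\varepsilon_n>0$ and $T_n$ such that the following holds for any method, possibly randomized. Each inequality is satisfied on some admissible sequence, which may depend on the method and on $\varepsilon$ or $T$.*

*(a) If the method is $\eta$-accurate, $0<\varepsilon\le\varepsilon_n$ and $0\le\eta\le\varepsilon$, then $\mathsf EN(\varepsilon)\ge c_n\min\{\varepsilon^{-\beta},\eta^{-\sigma}\}$, where $0^{-\sigma}=\infty$.*

*(b) If the method is convergent and $0<\varepsilon\le c_0/64$, then $\mathsf EN(\varepsilon)\ge(c_0/(64\varepsilon))^\beta$.*

*(c) If $0<\varepsilon\le\varepsilon_n$, then $\mathsf EN(\varepsilon)\ge c_n\varepsilon^{-\sigma}$.*

*(d) If $T\ge T_n$, then $\mathsf ER(T)\ge c_nT^{(n-1)/(3n+3)}$.*

**Proof.** For the chains of Lemma 4,
$$\zeta=\frac{w}{16A_nK}=\frac{c_0}{8A_n}M^{-(n+3)},\qquad\frac{K-1}2\ge\frac{M^{n+1}}8 .$$

(a) Choose the largest $M=2^L$ with $\zeta>\eta$ and $w/2>\varepsilon$. For small $\varepsilon_n$ the value $M=2$ satisfies both conditions. By maximality, $M\ge c_n\min\{\varepsilon^{-1/2},\eta^{-1/(n+3)}\}$. Now apply Lemma 3(a).

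(b) For $\eta=0$ only the condition $w/2>\varepsilon$ remains. It holds for $M=2$, and the largest $M$ satisfies $M^2\ge c_0/(8\varepsilon)$. Then $M^{n+1}/8\ge(c_0/(64\varepsilon))^\beta$.

(c) If $\mathsf EN(\varepsilon)=\infty$ on some sequence, there is nothing to prove. Otherwise $\mathsf P(e_i>\varepsilon)\to0$ on every sequence, and (a) applies with $\eta=\varepsilon$.

(d) Choose the largest $M$ with $K^3\le T$, so that $M\ge c_nT^{1/(3n+3)}$. Lemma 3(b) with $\tau=K^2$ gives $\mathsf ER(T)\ge c_nKw\ge c_nM^{n-1}$. QED

In high dimension the second estimate in (9) is attained as well.

**Theorem 5.** *Let $16\ln(1/\varepsilon)\le n\le2^{-20}\varepsilon^{-2}$. For any method, possibly randomized, there is an admissible sequence with $\mathsf EN(\varepsilon)\ge c\sqrt n/\varepsilon$.*

**Proof.** As above, we may assume that $\mathsf P(e_i>\varepsilon)\to0$ on every admissible sequence. Put
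$$k=\lfloor n/2\rfloor,\qquad w=\frac1{8\sqrt n},\qquad K=\Big\lfloor\frac w{128\varepsilon}\Big\rfloor,\qquad\alpha=\frac1{64K}.$$
The assumptions give $k\ge n/3$ and $1\le K\le e^{n/16}$. Write $x=(y,u)\in R^{n-k}\times R^k$.

For a unit vector $p\in R^d$, the cap $\{\langle p,\cdot\rangle\ge1/2\}$ occupies at most the fraction $e^{-d/8}$ of the unit sphere [18]. Hence we can successively choose unit vectors $p_1,\dots,p_K\in R^{n-k}$ with mutual scalar products at most $1/2$. Put $s_j(x)=4w(1-2\langle p_j,y\rangle)$.

The current function $G$ is the maximum of zero and the affine functions added so far. At stage $j=1,\dots,K$ we first add $\alpha(8wj+s_j(x))$. Then we add, one at a time, the functions
$$\tfrac12\big(w+\xi_{jr}u_r-s_j(x)\big),\qquad r=1,\dots,k, \tag{17}$$
where the signs $\xi_{jr}=\pm1$ and the moments of addition are chosen below. All these functions have Lipschitz constant at most 1.

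During stage $j$ consider the point $z=(p_j/2,-w\xi_{j1},\dots,-w\xi_{jk})\in X$, taking 1 for the signs not yet chosen. We have $s_j(z)=0$ and $2w\le s_{j'}(z)\le8w$ for $j'<j$. So all the functions (17) added so far are nonpositive at $z$, and
$$\min_XG\le G(z)\le8\alpha wj\le w/8 .$$
It follows that $G(x)\le\min_XG+\varepsilon$ implies $s_j(x)\le\varepsilon/\alpha\le w/2$.

Before adding the $r$th function (17), keep $G$ unchanged as in Lemma 3. At some later step $i$ the inequality $s_j(x_i)\le w/2$ has probability at least $1/2$. Choose $\xi_{jr}$ so that, with probability at least $1/4$, the point $x_i$ satisfies both this inequality and $\xi_{jr}u_r\ge0$. Add (17) at step $i$.

On this event $F_i(x_i)\ge w/4$. After stage $K$ we keep the function fixed, so $F^*\le w/8$ and $e_i\ge w/8>\varepsilon$. Therefore $\mathsf EN(\varepsilon)\ge Kk/4\ge c\sqrt n/\varepsilon$. QED

If also $n\le1/\varepsilon$, then $n\ln(2/\varepsilon)\le C\sqrt n/\varepsilon$. In this range Theorem 5 and Theorem 2 with $\Delta=\varepsilon$ agree up to an absolute constant.

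Theorems 2 and 4(b) show that a method cannot adapt to the accuracy without loss. With $\varepsilon$ prescribed, at most $Cn/\varepsilon$ errors exceed $\varepsilon$. For small $\varepsilon$, any convergent method makes at least $(c/\varepsilon)^{(n+1)/2}$ such errors on some sequence. This includes every way of decreasing the tolerance that gives convergence. The hard sequences of Theorem 4 are bounded by 3 on $X$, so the interior point $v=(0,4)$ serves for all of them. Its knowledge does not affect the lower estimate, and the cuts of [3] are optimal in order among convergent methods.

The difficulty comes from not knowing $F^*$. If $F^*$ is given, one can take the $\mu$-centre of gravity of $\{x\in X:m_i(x)\le F^*+\varepsilon\}$. For $\varepsilon\le1$ this set contains $(1-\varepsilon/2)x^*+(\varepsilon/2)X$, so (6) gives $N(\varepsilon)\le Cn\ln(2/\varepsilon)$.

Our setting differs from that of [3] in two respects. First, we assume a common Lipschitz constant, while the penalties in [3] tend to infinity outside the feasible set. Second, in [3] the first penalty is already positive at every infeasible point, so it describes the feasible set completely. Our lower estimates do not apply to a method that has such a description in advance. We also count only steps and errors, and not the arithmetic cost of finding centres of gravity.
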